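\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\cost}{cost}
\newcommand{\R}{\mathbb{R}}
\newcommand{\linear}{\mathbb{L}}
\newcommand{\gap}{\mathscr{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}

\title{The operator cost of multigrid methods for\\ total variation regularized linear inverse problems}
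\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often an expensive linear operator $A$ has to be applied to solve $\min_x F(x)+\psi(Ax)+\alpha\TV(x)$ on a grid of width $h$ in dimension $d\ge2$. Consistent coarse-grid versions of $A$ are available at a cost proportional to their number of pixels. We assume that $F$ and $\psi$ are convex, that $\nabla\psi$ is Lipschitz, that $A$ smooths by $s\in[0,1]$ orders, and that a minimizer is bounded in amplitude and total variation. For deterministic methods, the optimal worst-case operator cost of reaching the objective accuracy $\eps$ is then that of
\[
    \min\bigl\{(h^{1+2s}/\eps)^{1/2},\ (h^{2+2s-d}/\eps)^{1/3},\ h^{-d}\bigr\}
\]
fine-grid applications, up to constant factors and an additive double logarithm. Other arithmetic is not included in this cost. The upper bound is attained by a primal-dual multigrid method that visits each grid at its own rate. For $d=2$ and $\eps=h^{1+2s}$, it needs the equivalent of $O(\log\log(1/h))$ fine-grid applications, whereas every deterministic single-grid method needs $\Omega(h^{-(1+2s)/(3+s)})$ in the worst case.
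\end{abstract}

\section{Introduction}
\label{sec:intro}

Coarse grids can make first-order methods for nonsmooth imaging problems much faster. Guerra and Valkonen \cite{GV26} recently added coarse corrections to primal-dual proximal splitting (PDPS) \cite{CP11,Condat13,Vu13}, and observed large savings in tomography and magnetic resonance imaging. Their convergence theorem shows that the corrections preserve the $O(1/N)$ rate of the PDPS. They leave the analysis of the savings as an open problem. The results for related forward-backward methods \cite{ABDK26,GV25,MAGMA} are similar: coarse corrections decrease the objective, or retain the single-grid rate.

A main purpose of the coarse data terms in \cite{GV26} is to avoid applying the forward operator on the fine grid. \emph{We determine how much of this cost a hierarchy of grids can remove in the worst case, for convex problems with a linear forward operator.} We consider
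\begin{equation}
    \label{eq:problem}
    \min_{x\in X}\ J(x):=F(x)+\psi(Ax)+\alpha\TV(x),
\end{equation}
where $X$ is the space of images on a grid of width $h=2^{-m}$ in dimension $d\ge2$. The functions $F$ and $\psi$ are convex, $\nabla\psi$ is $1$-Lipschitz, and some minimizer has amplitude and total variation at most one. On each grid of width $h_j=2^{-j}$, we are given a version $A_j$ of $A=A_m$. Consecutive versions satisfy a consistency condition with a constant $L$ and a smoothing order $s\in[0,1]$. Section~\ref{sec:setting} states these assumptions precisely.

Our results assign to the $j$th grid the price
\begin{equation}
    \label{eq:price}
    \nu_j(\eps):=\min\Bigl\{\bigl(Lh_j^{1+2s}/\eps\bigr)^{1/2},\ \bigl(Lh_j^{2+2s-d}/\eps\bigr)^{1/3},\ h_j^{-d}\Bigr\}.
\end{equation}
To guarantee $J(x)\le\min J+\eps$, every deterministic method has to make of order $\nu_j(\eps)$ operator applications on this grid or finer ones (Theorem~\ref{thm:lower}). One method meets all of these bounds simultaneously, up to logarithmic factors and terms (Theorem~\ref{thm:upper}). If the cost of $A_j$ is proportional to its number of pixels, the optimal total cost is that of $\nu_m(\eps)$ applications of $A$, up to constant factors and an additive double logarithm. A single-grid method has to pay the largest of all the prices.

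For example, let $d=2$ and $\eps=h^{1+2s}$, with $L$, $\norm{A}$, and the initial error of order one. The orders of the operator cost are as follows.
\begin{center}
\begin{tabular}{lccc}
    \hline
    & FISTA \cite{BT09} & any deterministic & our method\\
    & & single-grid method &\\
    & (upper bound) & (lower bound) & (upper bound)\\
    \hline
    $s=0$ & $h^{-1/2}$ & $h^{-1/3}$ & $\log\log(1/h)$\\
    $s=1/2$ & $h^{-1}$ & $h^{-4/7}$ & $\log\log(1/h)$\\
    \hline
\end{tabular}
\end{center}

The basic form of our method is Algorithm~\ref{alg:basic}, which we restart with decreasing target accuracies. It writes $A=\sum_jD_j$, where $D_j$ is the difference of two consecutive grid operators. A fine-grid PDPS step sees $D_j$ only through two stored tilt vectors and a quadratic penalty $\Lambda_j$, which is diagonal in the Haar basis. Each level corrects its own tilts at its own rate. The tilts play the role that they have in \cite{Nash00,GV26}. In contrast to \cite{GV26}, the nonsmooth terms stay on the fine grid, and there is no line search on an objective.

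\begin{algorithm}[t]
\caption{Multirate primal-dual multigrid (one phase of the basic variant)}
\label{alg:basic}
\begin{algorithmic}[1]
    \Require $w^0\in V$, parameters $\tau,\sigma,\beta_j>0$, and integers $N_j$ dividing $N$; see Section~\ref{sec:phase}.
    \State Set $x^0:=0$, $y^0:=0$, $\beta:=\sum_j\beta_j$, and $(\zeta_j,\omega_j):=(0,w^0)$, $(a_j^x,a_j^w):=0$ for all $j$.
    \For{$k=0,\ldots,N-1$}
    \State $x^{k+1}:=\prox_{\tau F}\bigl(x^k-\tau K^*y^k-\tau\sum_j[D_j^*\omega_j+2\beta_j^{-1}\Lambda_j(x^k-\zeta_j)]\bigr)$
    \State $y^{k+1}:=\prox_{\sigma G^*}\bigl(y^k+\sigma K(2x^{k+1}-x^k)\bigr)$
    \State $w^{k+1}:=\prox_{\psi^*/\beta}\bigl(\beta^{-1}\sum_j[\beta_j\omega_j+D_j\zeta_j]\bigr)$
    \For{$j=0,\ldots,m$}
    \State Add $(N_j/N)(P_jx^{k+1}-\zeta_j,\ w^{k+1}-\omega_j)$ to $(a_j^x,a_j^w)$.
    \If{$N/N_j$ divides $k+1$} \Comment{Correction on level $j$}
    \State $\zeta_j\gets\zeta_j+a_j^x-\frac{\beta_j}{2}\Lambda_j^{-1}D_j^*a_j^w$ and $\omega_j\gets\omega_j+a_j^w+\beta_j^{-1}D_ja_j^x$.
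    \State Reset $(a_j^x,a_j^w):=0$. Recompute and store the tilts $D_j^*\omega_j$ and $D_j\zeta_j$.
    \EndIf
    \EndFor
    \EndFor
    \State \Return $\frac1N\sum_{k=1}^Nx^k$.
\end{algorithmic}
\end{algorithm}

The basic variant attains the first term of $\nu_m$, which is the smallest one when $\eps\ge Lh^{2d-1+2s}$. For fixed problem constants and $\eps\le1$, it takes $O(1/(h\eps))$ steps. This is also the standard bound for the PDPS, which applies $A$ and $A^*$ on every step. The other two terms require an adaptive variant that stores columns of the operators. Arithmetic with these columns is not counted as operator cost, and can be substantial.

We use several ideas from earlier work. Evaluating different terms at different rates is the principle of gradient sliding \cite{Lan16,LO16}. Extragradient sliding for two terms appears in \cite{KBBGS22}, and a recursive version for several terms in \cite{KB24}. Our correction is Tseng's forward step \cite{Tseng00}, applied to an accumulated displacement. The levels are not nested, so their errors simply add up (Theorem~\ref{thm:estimate}). This matters because the number of levels is unbounded. Operators of varying resolution are used within optimization methods in \cite{PSE24,WWZ22}, while \cite{JLLO19} addresses the different question of grid-independent iteration counts for total variation denoising.

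The exponent $1/3$ in \eqref{eq:price} comes from the cubic rates recently found for optimization over an $\ell^1$ ball \cite{Ouyang26,MBGM26,Loginov26}. In particular, querying the columns that belong to large coordinates is an idea of Ouyang \cite{Ouyang26}. Our lower bound combines Nemirovsky's resisting oracle \cite{Nem92} with Kashin's theorem \cite{Kashin77}.

We prove the basic estimate in Section~\ref{sec:multirate}, the upper bound in Section~\ref{sec:convergence}, and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:construction} gives examples of coarse operators.

\section{Fine problem and coarse operators}
\label{sec:setting}

Throughout, $d\ge2$ and $m\ge1$. We write $C\ge1$ for constants that depend only on $d$.

\subsection{Basic definitions}

Let $\Omega=(0,1)^d$, and let $X_j\subset L^2(\Omega)$ consist of the functions that are constant on the dyadic cells of side $h_j=2^{-j}$. We set $X:=X_m$ and $h:=h_m$. We write $P_j$ for the orthogonal projection onto $X_j$, and $\Pi_j:=P_j-P_{j-1}$, where $P_{-1}:=0$. The orthonormal Haar functions $\phi_i$ of level $j$ form a basis of the range of $\Pi_j$.

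Let $K\in\linear(X;Y)$ be the forward difference gradient, with zero differences across the boundary. Here $Y:=X^d$ has the $L^2$ inner product, so that $\norm{K}\le\varkappa:=2\sqrt d/h$. The isotropic total variation is $\TV(x):=\int_\Omega|Kx|$. Thus $\alpha\TV=G\circ K$, where $G^*$ is the indicator function of $\{y : |y|\le\alpha\text{ pointwise}\}$.

\begin{assumption}[Fine problem]
\label{ass:fine}
$V$ is a finite-dimensional Hilbert space, $A\in\linear(X;V)$, and $\alpha>0$. The function $F$ is proper, convex, and lower semicontinuous. The function $\psi:V\to\R$ is convex with a $1$-Lipschitz gradient. Problem \eqref{eq:problem} has a minimizer $\hat x$ with
\[
    \norm{\hat x}_\infty\le1,\qquad \TV(\hat x)\le1,\qquad\text{and}\qquad J(0)-J(\hat x)\le\Gamma<\infty.
\]
\end{assumption}

Other known bounds on $\hat x$ and on the Lipschitz factor reduce to these by rescaling.

\subsection{The consistency condition}

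Given $A_j\in\linear(X_j;V)$ for $j=0,\ldots,m$ with $A_m=A$, we set $D_0:=A_0P_0$ and
\[
    D_j:=A_jP_j-A_{j-1}P_{j-1},\qquad\text{so that}\qquad A=\sum_{j=0}^mD_j.
\]

\begin{assumption}[Consistency]
\label{ass:coarse}
For some $L>0$ and $s\in[0,1]$, all $j$, and all $x\in X$,
\begin{equation}
    \label{eq:consistency}
    \norm{D_jx}^2\le\norm{x}_{\Lambda_j}^2:=\iprod{\Lambda_jx}{x},
    \qquad\text{where}\qquad
    \Lambda_j:=Lh_j^{1+2s}\sum_{l=0}^j\frac{\Pi_l}{h_l\,(j-l+1)^2}.
\end{equation}
\end{assumption}

For the Galerkin operators $A_j=A|_{X_j}$, we have $D_j=A\Pi_j$. The condition then holds if $\norm{A\Pi_j}^2\le Lh_j^{2s}$. The terms with $l<j$ leave room for operators that are rediscretized on each grid. Note that $\Lambda_j$ is invertible on $X_j$, and that $\norm{\Lambda_j}\le Lh_j^{2s}$.

We write $[x]_{j,i}:=\iprod{\Lambda_j^{1/2}x}{\phi_i}$, so that $\norm{x}_{\Lambda_j}^2=\sum_i[x]_{j,i}^2$. The next lemma restates standard bounds on Haar coefficients; compare \cite{CDPX99}.

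\begin{lemma}
\label{lem:haar}
If $x\in X$ satisfies $\norm{x}_\infty\le1$ and $\TV(x)\le1$, then $\norm{x}_{\Lambda_j}\le r_j$ and $\sum_i|[x]_{j,i}|\le q_j$, where
\[
    r_j^2:=2^{d+1}Lh_j^{1+2s}\qquad\text{and}\qquad q_j^2:=2^{d+4}Lh_j^{2+2s-d}.
\]
\end{lemma}

\begin{proof}
A Haar function of level $l\ge1$ has modulus $(2h_l)^{-d/2}$ on one cell of level $l-1$, and vanishes elsewhere. It changes sign under a shift of length $h_l$ from one half of this cell to the other. The direction $\mathbf e$ of the shift depends only on which of the $2^d-1$ types the function has. By telescoping, the integral of $|x(\cdot+h_l\mathbf e)-x|$ over its domain is at most $h_l\TV(x)$. Summing over cells and types, and using $|\iprod{x}{\phi_i}|\le(2h_l)^{d/2}$, we get
\[
    \sum_{\phi_i\text{ of level }l}|\iprod{x}{\phi_i}|\le2^{d/2}h_l^{1-d/2}
    \qquad\text{and}\qquad
    \norm{\Pi_lx}^2\le2^dh_l.
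\]
Both bounds also hold for $l=0$. We insert them into \eqref{eq:consistency}, and use $\sum_{l\le j}(j-l+1)^{-2}\le2$ and $\sum_{l\le j}h_l^{(1-d)/2}\le4h_j^{(1-d)/2}$.
\end{proof}

\subsection{Operator cost}

A \emph{method} is given $F$, $\psi$, $\alpha$, $L$, $s$, $\Gamma$, and $\eps>0$. It has access to the operators only by applying an $A_j$ or an $A_j^*$ to a vector of its choice, and has to return $x\in X$ with $J(x)\le J(\hat x)+\eps$. An application on level $j$ costs $\cost_j$, where $0\le\cost_0\le\cdots\le\cost_m=1$. The \emph{operator cost} is the sum of these charges. The \emph{standard costs} are $\cost_j=2^{-d(m-j)}$. A \emph{single-grid} method only uses $A$ and $A^*$. One application of $D_j$ or $D_j^*$ costs at most $2\cost_j$.

\section{Multirate primal-dual splitting}
\label{sec:multirate}

Assumptions~\ref{ass:fine} and~\ref{ass:coarse} hold throughout this section and the next. We first recall the Lagrangian gap, and then analyze a scheme that covers both variants of the method.

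\subsection{The Lagrangian gap}

For $u=(x,y,w)\in U:=X\times Y\times V$, we define
\[
    \bar G(u):=F(x)+G^*(y)+\psi^*(w),\qquad
    \Xi u:=(K^*y+A^*w,\,-Kx,\,-Ax),
\]
and, for $u\in\Dom\bar G$, the gap $\gap(\tilde u;u):=\bar G(\tilde u)-\bar G(u)+\iprod{\Xi u}{\tilde u}$. It is convex in $\tilde u$.

\begin{lemma}
\label{lem:gap}
Let $\hat w:=\nabla\psi(A\hat x)$.
\begin{enumerate}
    \item[(i)] There exists $\hat u=(\hat x,\hat y,\hat w)\in\Dom\bar G$ with $\gap(\,\cdot\,;\hat u)\ge0$.
    \item[(ii)] We have $\norm{\nabla\psi(Ax)-\hat w}^2\le2[J(x)-J(\hat x)]$ for all $x\in X$.
    \item[(iii)] If $\tilde u\in\Dom\bar G$, $y\in\partial G(K\tilde x)$, and $w=\nabla\psi(A\tilde x)$, then $J(\tilde x)-J(\hat x)\le\gap(\tilde u;(\hat x,y,w))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $G$ and $\psi$ are finite, the sum rule gives $\hat y$ with $-\Xi\hat u\in\partial\bar G(\hat u)$. This proves (i). It also shows that $-A^*\hat w\in\partial[F+G\circ K](\hat x)$, so
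\[
    J(x)-J(\hat x)\ge\psi(Ax)-\psi(A\hat x)-\iprod{\hat w}{Ax-A\hat x}\ge\tfrac12\norm{\nabla\psi(Ax)-\hat w}^2,
\]
where the last step is the co-coercivity inequality for $\psi$. Claim (iii) is the Fenchel--Young inequality for $(\tilde y,\tilde w)$, combined with the corresponding equality for $(y,w)$.
\end{proof}

\subsection{The general scheme}

We allow each level to be split into \emph{components}. A component $c$ of level $j$ has a rate $N_c>0$ and an orthogonal projection $Q_c$ onto the span of some Haar functions in $X_j$. The projections of level $j$ always sum to $P_j$. We set $\beta_c:=\beta_j>0$, $\Lambda_c:=\Lambda_j$, and $D_c:=D_jQ_c$, so that $\sum_cD_c=A$. On $U$, we define
\[
    \bar Q_cu:=(Q_cx,0,w),\qquad
    M_cu:=(2\beta_c^{-1}\Lambda_cx,\,0,\,\beta_cw),\qquad
    \Xi_cu:=(D_c^*w,\,0,\,-D_cx).
\]
Then $\bar Q_c$ commutes with $M_c$, and $\Xi_c=\bar Q_c\Xi_c\bar Q_c$ is skew-adjoint. We write $M_c^{-1}$ for the inverse on $X_j\times\{0\}\times V$. By \eqref{eq:consistency}, $\norm{D_cx}\le\norm{x}_{\Lambda_c}$, and by duality $\norm{D_c^*w}_{\Lambda_c^{-1}}\le\norm{w}$. Hence
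\begin{equation}
    \label{eq:skew}
    \norm{\Xi_cu}_{M_c^{-1}}^2\le\tfrac12\beta_c\norm{w}^2+\beta_c^{-1}\norm{x}_{\Lambda_c}^2=\tfrac12\norm{u}_{M_c}^2.
\end{equation}
The step lengths and the preconditioner of the PDPS step are
\begin{gather*}
    \Lambda:=\sum_{j=0}^m2\beta_j^{-1}\Lambda_j,\qquad
    \sigma:=\alpha/\varkappa,\qquad
    \tau^{-1}:=\norm{\Lambda}+\alpha\varkappa,\\
    Mu:=(\tau^{-1}x-\Lambda x-K^*y,\ \sigma^{-1}y-Kx,\ 0).
\end{gather*}
The operator $M$ is self-adjoint and positive semi-definite.

Each component keeps an \emph{anchor} $z_c=(\zeta_c,0,\omega_c)$ and an \emph{accumulator} $a_c$. Initially $u^0=0$, $z_c=(0,0,w^0)$, and $a_c=0$. Step $k$ finds the pre-iterate $u_+^k$ from
\begin{equation}
    \label{eq:implicit}
    0\in\partial\bar G(u_+^k)+\Xi u_+^k+M(u_+^k-u^k)+\sum_c(M_c-\Xi_c)\bar Q_c(u_+^k-z_c).
\end{equation}
The terms that apply $A$ or $A^*$ to $u_+^k$ cancel. Moreover, $\sum_c2\beta_c^{-1}\Lambda_cQ_c=\Lambda$. With $\beta:=\sum_c\beta_c$, the inclusion therefore has the explicit solution
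\begin{align*}
    x_+^k&=\prox_{\tau F}\Bigl(x^k-\tau K^*y^k-\tau\sum\nolimits_c[D_c^*\omega_c+2\beta_c^{-1}\Lambda_cQ_c(x^k-\zeta_c)]\Bigr),\\
    y_+^k&=\prox_{\sigma G^*}\bigl(y^k+\sigma K(2x_+^k-x^k)\bigr),\qquad
    w_+^k=\prox_{\psi^*/\beta}\Bigl(\beta^{-1}\sum\nolimits_c[\beta_c\omega_c+D_c\zeta_c]\Bigr).
\end{align*}
For a relaxation parameter $\theta_k\in(0,1]$ and a fixed $N>0$, we then set
\begin{equation}
    \label{eq:accumulate}
    u^{k+1}:=u^k+\theta_k(u_+^k-u^k)
    \qquad\text{and}\qquad
    a_c\gets a_c+\frac{\theta_kN_c}{N}\,\bar Q_c(u_+^k-z_c).
\end{equation}
Between steps, any component may be \emph{corrected} by
\begin{equation}
    \label{eq:correct}
    z_c\gets z_c+a_c-M_c^{-1}\Xi_ca_c,\qquad a_c\gets0.
\end{equation}
A \emph{block} of $c$ consists of the steps that contribute to one of its corrections.

\begin{assumption}
\label{ass:blocks}
In every block of $c$, the weights $\theta_kN_c/N$ sum to at most one. The projection $Q_c$ changes only immediately after a correction of $c$.
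\end{assumption}

Algorithm~\ref{alg:basic} is the case of one component per level, $Q_c=P_j$, and $\theta_k=1$.

\subsection{The basic estimate}

A single correction accounts for the use of outdated tilts during a whole block.

\begin{lemma}
\label{lem:block}
Let Assumption~\ref{ass:blocks} hold. Consider a block of $c$ with anchor $z$, final accumulator $a$, and corrected anchor $z^+$. Then, for all $u\in U$, the sum over the block satisfies
\[
    \sum_k\frac{\theta_kN_c}{N}\iprod{(\Xi_c-M_c)\bar Q_c(u_+^k-z)}{u_+^k-u}
    \le\tfrac12\norm{z-u}_{M_c}^2-\tfrac12\norm{z^+-u}_{M_c}^2-\tfrac14\norm{a}_{M_c}^2.
\]
\end{lemma}

\begin{proof}
Write $t_k:=\theta_kN_c/N$ and $d_k:=\bar Q_c(u_+^k-z)$. The vector $(\Xi_c-M_c)d_k$ lies in the range of $\bar Q_c$, and $\Xi_c$ is skew-adjoint. Thus
\[
    \iprod{(\Xi_c-M_c)d_k}{u_+^k-u}=-\norm{d_k}_{M_c}^2+\iprod{(\Xi_c-M_c)d_k}{z-u}.
\]
We have $a=\sum_kt_kd_k$ and $\sum_kt_k\le1$, so $\norm{a}_{M_c}^2\le\sum_kt_k\norm{d_k}_{M_c}^2$. By \eqref{eq:correct}, $(\Xi_c-M_c)a=M_c(z-z^+)$. The sum in the claim is therefore at most
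\[
    -\norm{a}_{M_c}^2+\tfrac12\norm{z-u}_{M_c}^2-\tfrac12\norm{z^+-u}_{M_c}^2+\tfrac12\norm{z^+-z}_{M_c}^2.
\]
It remains to observe from skew-adjointness and \eqref{eq:skew} that
\begin{equation}
    \label{eq:move}
    \norm{z^+-z}_{M_c}^2=\norm{a}_{M_c}^2+\norm{\Xi_ca}_{M_c^{-1}}^2\le\tfrac32\norm{a}_{M_c}^2.\qedhere
\end{equation}
\end{proof}

\begin{theorem}
\label{thm:estimate}
Let Assumptions~\ref{ass:fine}, \ref{ass:coarse}, and~\ref{ass:blocks} hold. Take finitely many steps, and then correct all components. Let $\zeta_c$ be the resulting primal anchors, and let $\Sigma_c$ be the sum of $\norm{a_c}_{M_c}^2$ over the corrections of $c$. Then, for all $u=(x,y,w)\in\Dom\bar G$,
\begin{multline}
    \label{eq:estimate}
    \frac1N\sum_k\theta_k\gap(u_+^k;u)+\sum_c\frac{\Sigma_c}{4N_c}\\
    \le\frac{\norm{u}_M^2}{2N}
    +\sum_c\frac{\beta_c}{2N_c}\norm{w^0-w}^2
    +\sum_c\frac{2\iprod{\Lambda_c\zeta_c}{x}-\norm{\zeta_c}_{\Lambda_c}^2}{\beta_cN_c}.
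\end{multline}
\end{theorem}

\begin{proof}
We test \eqref{eq:implicit} with $u_+^k-u$. By the convexity of $\bar G$ and the skew-adjointness of $\Xi$,
\[
    \gap(u_+^k;u)\le\iprod{M(u^k-u_+^k)}{u_+^k-u}+\sum_c\iprod{(\Xi_c-M_c)\bar Q_c(u_+^k-z_c)}{u_+^k-u}.
\]
Since $\theta_k\le1$ and $M\ge0$, expanding the squares gives
\[
    \theta_k\iprod{M(u^k-u_+^k)}{u_+^k-u}\le\tfrac12\norm{u^k-u}_M^2-\tfrac12\norm{u^{k+1}-u}_M^2.
\]
We sum the first inequality with the weights $\theta_k/N$, and use Lemma~\ref{lem:block} on every block. The operators $M$ and $M_c$ do not depend on the projections, so all distances telescope. Inserting the initial values, and discarding the final distances of $u^k$ and $\omega_c$, yields \eqref{eq:estimate}.
\end{proof}

Each numerator in the last sum is at most $\norm{x}_{\Lambda_c}^2$. By Lemma~\ref{lem:haar}, this is small on fine levels when $x=\hat x$. These levels can therefore be corrected rarely.

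\section{Convergence analysis}
\label{sec:convergence}

We run the scheme in \emph{phases}. A phase starts from a point $\bar x$ with $J(\bar x)-J(\hat x)\le\Delta$, and has a target accuracy $0<\Delta'\le\Delta/2$. Its operator cost will depend on $e:=(\Delta')^2/\Delta$.

\subsection{Parameters of a phase}
\label{sec:phase}

With $r_j$ and $q_j$ from Lemma~\ref{lem:haar}, let
\[
    \mu_j(e):=
    \begin{cases}
        r_j/\sqrt e&\text{in the basic variant},\\
        \min\{r_j/\sqrt e,\ (q_j^2/e)^{1/3}\}&\text{in the adaptive variant}.
    \end{cases}
\]
We call level $j$ \emph{adaptive} if $\mu_j(e)<r_j/\sqrt e$. The basic variant has no adaptive levels.

We distribute the error with the weights $\pi_j:=[(m-j+1)(m-j+2)]^{-1}$, which satisfy $\sum_j\pi_j\le1$. Let $N_j$, and then $N$, be the smallest numbers in $\{1,2,4,\ldots\}$ with
\begin{equation}
    \label{eq:counts}
    N_j\ge\frac{8\mu_j(e)}{\pi_j}
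    \qquad\text{and}\qquad
    N\ge\max\Bigl\{N_0,\ldots,N_m,\ \frac{4(\norm{\Lambda}+2\alpha\varkappa)}{\Delta'}\Bigr\},
\end{equation}
where we take
\begin{equation}
    \label{eq:params}
    \beta_j:=\frac{\pi_jN_j\Delta'}{16\Delta}=\frac{\pi_jN_je}{16\Delta'},
    \qquad
    \delta_j:=\frac{\pi_j\sqrt{eN_j}}{20},
    \qquad\text{and}\qquad
    w^0:=\nabla\psi(A\bar x).
\end{equation}

\subsection{The trigger condition}

Every level has a \emph{main} component, also denoted by $j$, with rate $N_j$. Initially $Q_j=P_j$. An adaptive level also maintains a set $S_j$ of \emph{frozen} Haar indices, initially empty, and stores the columns $D_j\phi_i$ for $i\in S_j$. It has a second, \emph{stored} component with rate $N$, whose projection is onto the span of the frozen functions. The main component covers the rest of $X_j$. Stored components do not need further operator applications.

We call the sum of the $\theta_k$ used so far the \emph{clock}. On each step, we take the largest $\theta_k\in(0,1]$ such that the clock does not pass the next integer and, after \eqref{eq:accumulate},
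\begin{equation}
    \label{eq:trigger}
    \norm{a_j}_{M_j}^2\le2\delta_j^2/\beta_j\qquad\text{on all adaptive levels }j.
\end{equation}
This needs no operator applications either. After the step, we do the following, in order.
\begin{enumerate}
    \item[(a)] We correct all stored components.
    \item[(b)] We correct the main component $j$ if the clock is a multiple of $N/N_j$, or if $j$ is adaptive and \eqref{eq:trigger} holds with equality. We write $T_j$ for the number of such equalities so far.
    \item[(c)] If the main component of an adaptive level $j$ was corrected, we add to $S_j$ all $i$ with $|[\zeta_j]_{j,i}|\ge\delta_j$, and compute the new columns.
    \item[(d)] We recompute the tilts of the corrected components.
\end{enumerate}
By (b), the inequality \eqref{eq:trigger} is strict before every step, so $\theta_k$ is well-defined. Assumption~\ref{ass:blocks} holds by construction. The phase ends when the clock reaches $N$, and returns $\tilde x:=\frac1N\sum_k\theta_kx_+^k$. Without adaptive levels, it is exactly Algorithm~\ref{alg:basic}.

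\begin{lemma}
\label{lem:phase}
A phase ends after finitely many steps with $J(\tilde x)-J(\hat x)\le\Delta'$. It applies $D_j$ and $D_j^*$ at most $C\pi_j^{-2}(1+\mu_j(e))$ times. In the basic variant, its number of steps is
\[
    N\le C\Bigl(1+\sqrt{\frac{L}{he}}+\frac{\alpha}{h\Delta'}\Bigr).
\]
\end{lemma}

\begin{proof}
Stop the phase after any finite number of steps, and correct all components. We bound the terms of \eqref{eq:estimate} at a point $u=(\hat x,y,w)\in\Dom\bar G$.

Since $\norm{\hat x}\le1$ and $\norm{y}\le\alpha$, we have $\norm{u}_M^2\le\norm{\Lambda}+4\alpha\varkappa$. The stored components contribute at most $\sum_j\norm{\hat x}_{\Lambda_j}^2/(\beta_jN)\le\norm{\Lambda}/(2N)$ to the last sum. By \eqref{eq:counts}, this and $\norm{u}_M^2/(2N)$ add up to at most $\Delta'/4$. Each level has at most two components, both of rate at least $N_j$, so $\sum_c\beta_c/(2N_c)\le\Delta'/(16\Delta)$.

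If $j$ is not adaptive, its term in the last sum is at most
\[
    \frac{r_j^2}{\beta_jN_j}=\frac{16r_j^2\Delta'}{\pi_jN_j^2e}\le\frac{\pi_j\Delta'}{4}.
\]
If $j$ is adaptive, \eqref{eq:move} and \eqref{eq:trigger} show that a correction moves $\zeta_j$ by at most $2\delta_j$ in the $\Lambda_j$-norm. It moves only coordinates that are not frozen, and these are smaller than $\delta_j$ in modulus beforehand. Hence $|[\zeta_j]_{j,i}|\le3\delta_j$ for all $i$, while $|[\zeta_j]_{j,i}|\ge\delta_j$ for $i\in S_j$. Lemma~\ref{lem:haar} gives
\[
    2\iprod{\Lambda_j\zeta_j}{\hat x}-\norm{\zeta_j}_{\Lambda_j}^2\le6\delta_jq_j-|S_j|\delta_j^2.
\]
Here, by \eqref{eq:counts} and \eqref{eq:params},
\[
    \frac{6\delta_jq_j}{\beta_jN_j}=\frac{24}{5}\,\frac{q_j\Delta'}{N_j^{3/2}\sqrt e}
    \le\frac{24}{5}\Bigl(\frac{\pi_j}{8}\Bigr)^{3/2}\Delta'\le\frac{\pi_j\Delta'}{4}.
\]
Moreover, $\Sigma_j\ge2T_j\delta_j^2/\beta_j$. Altogether, \eqref{eq:estimate} yields
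\begin{equation}
    \label{eq:phase}
    \frac1N\sum_k\theta_k\gap(u_+^k;u)
    +\sum_{j\text{ adaptive}}\frac{\delta_j^2}{\beta_jN_j}\Bigl(|S_j|+\frac{T_j}{2}\Bigr)
    \le\frac{\Delta'}{2}+\frac{\Delta'}{16\Delta}\norm{w^0-w}^2.
\end{equation}

\textbf{Operator applications:}
Take $u=\hat u$. By Lemma~\ref{lem:gap}, the gaps are non-negative and $\norm{w^0-\hat w}^2\le2\Delta$. The right-hand side of \eqref{eq:phase} is thus at most $\Delta'$, and
\[
    |S_j|+T_j/2\le\beta_jN_j\Delta'/\delta_j^2=25N_j/\pi_j
\]
on every adaptive level. Every step brings the clock to the next integer or increases some $T_j$. The phase therefore ends. The initialization takes two applications of $D_j$ or $D_j^*$, each correction of the main component takes four, and each column takes one. The total is at most $2+4N_j+200N_j/\pi_j$, and $N_j\le1+16\mu_j(e)/\pi_j$.

\textbf{Accuracy:}
Let $\tilde\Delta:=J(\tilde x)-J(\hat x)$, which is finite because $\tilde x\in\Dom F$. Take $y\in\partial G(K\tilde x)$ and $w=\nabla\psi(A\tilde x)$. By Lemma~\ref{lem:gap}\,(ii), $\norm{w^0-w}^2\le4(\Delta+\tilde\Delta)$. At the end of the phase, $\sum_k\theta_k=N$. Jensen's inequality, Lemma~\ref{lem:gap}\,(iii), and \eqref{eq:phase} now give $\tilde\Delta\le\frac34\Delta'+\frac18\tilde\Delta$. Hence $\tilde\Delta\le\Delta'$.

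\textbf{Steps of the basic variant:}
Here $\beta_j\ge r_j\sqrt e/(2\Delta')$, so
\[
    \frac{\norm{\Lambda}}{\Delta'}\le\sum_j\frac{4Lh_j^{2s}}{r_j\sqrt e}
    \le C\sqrt{\frac Le}\,\sum_jh_j^{-1/2}\le C\sqrt{\frac{L}{he}}.
\]
Also $N_j\le1+C(m+2)^2\sqrt{L/e}\le1+C\sqrt{L/(he)}$. The bound on $N$ follows from \eqref{eq:counts}.
\end{proof}

\subsection{Total cost}

The complete method starts from $\bar x=0$ and $\Delta_0:=\Gamma$. While $\Delta_p>\eps$, it runs a phase from the previous output, with $\Delta=\Delta_p$ and target
\[
    \Delta_{p+1}:=\min\{\Delta_p/2,\ \sqrt{\bar\eps\Delta_p}\},
    \qquad\text{where}\qquad
    \bar\eps:=\max\{\eps,\ Lh^{1+2s}\}.
\]
Before the first phase, the adaptive variant also computes the whole matrix of $D_j$ on each level with $\nu_j(\eps)=h_j^{-d}$. This takes $h_j^{-d}$ applications, and the matrix replaces all later ones. We set
\[
    \ell:=1+\log_2\log_2(2+\Gamma/\bar\eps).
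\]

\begin{theorem}
\label{thm:upper}
Let Assumptions~\ref{ass:fine} and~\ref{ass:coarse} hold, and let $\eps>0$. Both variants return $x$ with $J(x)\le J(\hat x)+\eps$.
\begin{enumerate}
    \item[(i)] For every $j$, the adaptive variant applies $D_j$ and $D_j^*$ at most
    \[
        C(m-j+2)^4\,\ell\,(1+\nu_j(\eps))
    \]
    times. With the standard costs, its operator cost is at most $C(\ell+\nu_m(\eps))$.
    \item[(ii)] The basic variant satisfies the same bounds with each $\nu_j(\eps)$ replaced by $(Lh_j^{1+2s}/\eps)^{1/2}$. Its total number of steps is at most
    \[
        C\ell\Bigl(1+\sqrt{\frac{L}{h\eps}}\Bigr)+\frac{C\alpha}{h\eps}.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
The accuracy follows from Lemma~\ref{lem:phase} by induction. Phase $p$ has $e_p=\min\{\Delta_p/4,\bar\eps\}$. While $\Delta_p>4\bar\eps$, each phase replaces $\Delta_p/\bar\eps$ by its square root. There are at most $\ell$ such phases, all with $e_p=\bar\eps$.

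In the remaining phases, $e_p$ is halved each time and stays above $\eps/4$. Since $\mu_j(2e)\le2^{-1/3}\mu_j(e)$ and $\mu_j(\eps/4)\le2\mu_j(\eps)$, the values $\mu_j(e_p)$ of these phases sum to at most $C\mu_j(\eps)$. Their number is at most $3+\log_2(\bar\eps/\eps)$. If $\bar\eps>\eps$, then $\mu_j(\eps)\ge(\bar\eps/\eps)^{1/3}$, because $q_j^2\ge r_j^2\ge Lh^{1+2s}$. This number is therefore at most $C(1+\mu_j(\eps))$ for every $j$.

By Lemma~\ref{lem:phase}, the adaptive variant thus applies $D_j$ and $D_j^*$ at most
\begin{equation}
    \label{eq:total}
    C(m-j+2)^4\bigl[\ell\,(1+\mu_j(\bar\eps))+\nu_j(\eps)\bigr]
\end{equation}
times. Indeed, either $\mu_j(\bar\eps)\le\mu_j(\eps)\le C\nu_j(\eps)$, or the matrix of $D_j$ was computed and the count is $\nu_j(\eps)$. In both cases we also obtain the first bound of (i).

Since $s\le1$ and $d\ge2$, every power of $h_j$ in \eqref{eq:price} is at most $3/2$. Hence
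\[
    \nu_j(\eps)\le2^{3(m-j)/2}\nu_m(\eps)
    \qquad\text{and}\qquad
    \mu_j(\bar\eps)\le r_j/\sqrt{\bar\eps}\le C\,2^{3(m-j)/2}.
\]
We multiply \eqref{eq:total} by $2\cdot2^{-d(m-j)}$ and sum over $j$. The series converges because $d>3/2$, which proves (i).

The same argument gives the operator bounds of (ii). For the number of steps, we sum the last bound of Lemma~\ref{lem:phase} over the two groups of phases. The targets $\Delta_{p+1}$ decrease at least geometrically and exceed $\eps/2$, so $\sum_p1/\Delta_{p+1}\le4/\eps$.
\end{proof}

\begin{remark}[Other arithmetic]
Besides the three proximal maps and the operator applications counted above, a step of the basic variant takes $O(\dim X+m\dim V)$ operations, by the fast Haar transform. The adaptive variant additionally multiplies by its stored columns.
\end{remark}

\section{Lower bound}
\label{sec:lower}

We hide an ill-conditioned linear system in the Haar functions of one level, where no coarser Galerkin operator can see it. The regularizer will not help, because the candidate solutions lie in a cone on which the total variation is linear.

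\subsection{A resisting oracle}

The next lemma is a version of Nemirovsky's argument \cite{Nem92}.

\begin{lemma}
\label{lem:resist}
Let $N\ge0$ be an integer, $n:=2N+3$, $\rho>0$, and $t_0,b\in\R^n$ with $\norm{b}=\rho/(2\sqrt{N+1})$. Consider a deterministic procedure that makes at most $N$ products with an unknown $B\in\R^{n\times n}$ or its transpose, and returns $t\in\R^n$. Then there exists $B$ with $\norm{B}\le1$ such that $B\hat t=b$ for some $\hat t$ with $\norm{\hat t-t_0}\le\rho$, but $\norm{Bt-b}\ge\rho/(2N+2)$.
\end{lemma}

\begin{proof}
We may assume that there are exactly $N$ queries, and that the $k$th asks for both $Bt_k$ and $B^*w_k$. We construct orthonormal families $u_1,\ldots,u_{N+1}$ and $v_1,\ldots,v_{N+1}$, and take
\[
    B:=\frac12\sum_{i=1}^{N+1}(u_i-u_{i+1})v_i^*,
    \qquad\text{where}\qquad u_1:=b/\norm{b}\quad\text{and}\quad u_{N+2}:=0.
\]
Then $\norm{B}\le1$. On receiving the $k$th query, we choose $v_k$ orthogonal to $t_0,\ldots,t_k$ and $v_1,\ldots,v_{k-1}$. We choose $u_{k+1}$ orthogonal to $w_1,\ldots,w_k$ and $u_1,\ldots,u_k$. On receiving the output $t_{N+1}:=t$, we choose $v_{N+1}$ by the same rule. There are at most $2N+2<n$ constraints each time. The answers $Bt_k$ and $B^*w_k$ depend only on vectors that have already been chosen, so the construction is consistent.

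We have $Bt_0=0$, so $\hat t:=t_0+2\norm{b}\sum_iv_i$ has the required properties. For $\bar u:=\sum_iu_i$, we have $B^*\bar u=v_{N+1}/2$, which is orthogonal to $t$. Thus $\iprod{b-Bt}{\bar u}=\norm{b}$, while $\norm{\bar u}=\sqrt{N+1}$.
\end{proof}

We also need Kashin's theorem \cite{Kashin77}: there is an absolute constant $\kappa_0>0$ such that, for every $n$, some linear isometry $E:\R^n\to\R^{2n}$ satisfies $\norm{Et}_1\ge\kappa_0\sqrt n\norm{t}_2$ for all $t$. Comparing support functions gives
\begin{equation}
    \label{eq:kashin}
    E^*[-1,1]^{2n}\supset\{t\in\R^n : \norm{t}_2\le\kappa_0\sqrt n\}.
\end{equation}

\subsection{The price of a grid}

\begin{theorem}
\label{thm:lower}
Fix $\alpha,\eps,L>0$, $\Gamma\ge L$, $s\in[0,1]$, and $1\le j\le m$. Suppose that a deterministic method reaches the accuracy $\eps$ on all problems that satisfy Assumptions~\ref{ass:fine} and~\ref{ass:coarse}, with at most $N$ operator applications on the levels $j,\ldots,m$ combined. Then
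\[
    N+1\ge\nu_j(\eps)/C.
\]
This holds even if the method only has to handle Galerkin operators $A_l=A|_{X_l}$, convex quadratic $\psi$, and the indicator function $F$ of $\{0\le x\le1\}$.
\end{theorem}

\begin{proof}
Let $n:=2N+3$. If $2n>(2h_j)^{-d}$, then $N+1\ge h_j^{-d}/C$, and we are done. Assume the contrary.

\textbf{A cone on which $\TV$ is linear:}
Index the cells of level $j$ by $\iota\in\{0,\ldots,2^j-1\}^d$. Consider the $(2h_j)^{-d}$ cells whose indices are all even. Each cell of level $j-1$ contains exactly one. The gradient of the characteristic function of such a cell is supported in the cells $\iota,\iota-\mathbf e_1,\ldots,\iota-\mathbf e_d$, and its total variation is at most $2dh_j^{d-1}$. By parity, these supports are pairwise disjoint. Set
\[
    \lambda:=\frac{h_j^{1-d}}{2^{d+1}n},\qquad g:=\max\{1,\lfloor\lambda\rfloor\},\qquad a:=\min\{1,\lambda\}.
\]
Then $2ng\le(2h_j)^{-d}$, $ag\le\lambda$, and $a^2g\ge\frac12\min\{\lambda,\lambda^2\}$. We form $2n$ disjoint groups of $g$ even cells, with characteristic functions $\chi_1,\ldots,\chi_{2n}$, and let
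\[
    \mathcal X:=\Bigl\{\sum\nolimits_ia_i\chi_i : 0\le a_i\le a\Bigr\}.
\]
Every $x\in\mathcal X$ satisfies $0\le x\le1$ and $\TV(x)\le4dn\lambda h_j^{d-1}\le1$. Take $\xi\in\partial\TV(\sum_i\chi_i)$. Then $\iprod{\xi}{\,\cdot\,}\le\TV$, with equality at $\sum_i\chi_i$. The gradients have disjoint supports, so equality holds at each $\chi_i$, and hence on $\mathcal X$.

\textbf{A ball that the coarse grids cannot see:}
The functions $\Pi_j\chi_i$ have disjoint supports and the common norm $\varsigma:=[(1-2^{-d})gh_j^d]^{1/2}$. Define
\[
    Tx:=E^*\bigl(\iprod{\Pi_j\chi_i}{x}/\varsigma\bigr)_{i=1}^{2n}\in\R^n.
\]
Then $\norm{T}\le1$, $T=T\Pi_j$, and $T\mathcal X=E^*[0,a\varsigma]^{2n}$. By \eqref{eq:kashin}, $T\mathcal X$ contains a ball with some center $t_0$ and radius $\rho:=\kappa_0a\varsigma\sqrt n/2$. We have $\rho\le1$, because $\mathcal X$ lies in the unit ball, and
\begin{equation}
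    \label{eq:radius}
    \rho^2\ge C^{-1}nh_j^d\min\{\lambda,\lambda^2\}\ge C^{-1}\min\{h_j,\ h_j^{2-d}/n\}.
\end{equation}

\textbf{The problems:}
Fix $b$ as in Lemma~\ref{lem:resist}. Let $\gamma:=(Lh_j^{2s}/2)^{1/2}$, and take $\eta>0$ with $\eta^2\norm{\xi}^2\le Lh^{2s}/2$. For $\norm{B}\le1$, we define on $V:=\R^n\times\R$
\[
    Ax:=(\gamma BTx,\ \eta\iprod{\xi}{x})
    \qquad\text{and}\qquad
    \psi(w,w'):=\tfrac12\norm{w-\gamma b}^2-\alpha w'/\eta.
\]
We have $\norm{A\Pi_l}^2\le Lh_l^{2s}$ for all $l$, so the Galerkin operators satisfy Assumption~\ref{ass:coarse}. The objective is a sum of three non-negative terms,
\[
    J(x)=F(x)+\tfrac12\gamma^2\norm{BTx-b}^2+\alpha\bigl[\TV(x)-\iprod{\xi}{x}\bigr].
\]
Neither $F$, $\psi$, nor the operators $A_l$ with $l<j$ depend on $B$. An application on a level $l\ge j$ needs one product with $B$ or $B^*$.

We answer the method as in the proof of Lemma~\ref{lem:resist}, taking $t=Tx$ for its output $x$. Every matrix from that construction admits $\hat x\in\mathcal X$ with $T\hat x=\hat t$. Then $J(\hat x)=0$ and $J(0)\le L$, so Assumption~\ref{ass:fine} holds. The answers are thus always consistent with an admissible problem, and the method stops within $N$ products. The lemma and \eqref{eq:radius} give
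\[
    \eps\ge J(x)\ge\frac{Lh_j^{2s}\rho^2}{16(N+1)^2}
    \ge\frac1C\min\Bigl\{\frac{Lh_j^{1+2s}}{(N+1)^2},\ \frac{Lh_j^{2+2s-d}}{(N+1)^3}\Bigr\}.
\]
Solving for $N+1$ proves the claim.
\end{proof}

\begin{remark}[The linear term]
\label{rem:linear}
Our assumptions and upper bounds do not involve the size of $\nabla\psi(A\hat x)$. The proof uses this freedom, as $\alpha/\eta$ can be large. If $\alpha\le\eps$, the last coordinate of $V$ can be dropped, which leaves a least squares data term with $\psi(0)\le L$. Indeed, then $\min J\le\alpha$, so every minimizer has total variation at most one, and the final estimate holds with $2\eps$ in place of $\eps$. We do not claim the lower bound for the smaller class in which $\alpha$ is fixed and $\nabla\psi(A\hat x)$ is bounded independently of $h$ and $\eps$.
\end{remark}

We can now combine the two bounds.

\begin{corollary}
\label{cor:main}
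Fix $\alpha,\eps,L>0$, $\Gamma\ge L$, and $s\in[0,1]$. Let $W(\eps)$ be the infimum, over deterministic methods, of the worst-case operator cost under Assumptions~\ref{ass:fine} and~\ref{ass:coarse}. With the standard costs,
\begin{equation}
    \label{eq:main}
    \nu_m(\eps)/C-1\le W(\eps)\le C\bigl(\nu_m(\eps)+\ell\bigr).
\end{equation}
With arbitrary non-decreasing costs,
\begin{equation}
    \label{eq:main-general}
    \max_j\,\cost_j\bigl(\nu_j(\eps)/C-1\bigr)\le W(\eps)\le C\ell\,(m+2)^5\max_j\,\cost_j\bigl(\nu_j(\eps)+1\bigr).
\end{equation}
Every deterministic single-grid method has a worst-case operator cost of at least $\max_j\nu_j(\eps)/C-1$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $j=0$, the lower bound is trivial, since $\nu_0\le1$.
\end{proof}

\begin{example}[When coarse grids help]
Let $d=2$, $\Gamma=L$, and $\eps=Lh^{1+2s}$. Then $\nu_m(\eps)\le1$, so the operator cost is $O(\log\log(1/h))$ with the standard costs. On the other hand, choosing $h_j$ within a factor of two of $(\eps/L)^{1/(6+2s)}$ gives $\nu_j(\eps)\ge h^{-(1+2s)/(3+s)}/C$. This is the single-grid bound quoted in Section~\ref{sec:intro}.

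The advantage can disappear at high accuracy. If $d=2$, $s=0$, and $\eps\le Lh^3$, then $\nu_j(\eps)\le\nu_m(\eps)$ for all $j$. For Galerkin operators, our method can be run with $A$ and $A^*$ alone. Cheap coarse grids then improve its worst-case cost by at most a power of $\log(1/h)$.
\end{example}

\section{Construction of coarse operators}
\label{sec:construction}

We finish by checking the assumptions for operators and data terms of the kinds used in \cite{GV26}.

\begin{example}[Galerkin operators]
The choice $A_j=A|_{X_j}$ always satisfies Assumption~\ref{ass:coarse} with $s=0$ and $L=\norm{A}^2$. Suppose that $A$ is the restriction of an operator on $L^2(\Omega)$ whose adjoint maps boundedly into $H^s(\Omega)$. The approximation estimate $\norm{f-P_jf}\le Ch_j^s\norm{f}_{H^s}$ then gives $\norm{A\Pi_j}^2\le Lh_j^{2s}$ with $L$ independent of $h$. The X-ray transform has this property with $s=1/2$ \cite[Section II.5]{Natterer01}, and keeps it when the data are averaged over detector and angle bins.

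If the data are not coarsened, the cost may only halve from one grid to the next. For $s\le1/2$, we have $\nu_j\le2^{m-j}\nu_m$. Thus \eqref{eq:main-general} still bounds the operator cost by $1+\nu_m(\eps)$, up to logarithmic factors.
\end{example}

\begin{example}[Coarsened Fourier data]
Let $A$ return the Fourier coefficients of $x$ at some frequencies $\mathbf k\in\mathbb Z^d$ with $|\mathbf k|_\infty\le2^m$, as in magnetic resonance imaging. Let $A_j$ replace those with $|\mathbf k|_\infty>2^j$ by zero. It is computed by a fast Fourier transform on grid $j$.

For $x\in X_l$, extended periodically, and $0<t\le h_l$, we have $\norm{x(\cdot+t\mathbf e_i)-x}^2\le4(t/h_l)\norm{x}^2$. Averaging over $t\in(0,h_j)$ and using Parseval's identity gives $\norm{(A-A_j)x}^2\le C(h_j/h_l)\norm{x}^2$ for $l\le j$. Consequently, $\norm{D_jx}\le C\sum_{l\le j}(h_j/h_l)^{1/2}\norm{\Pi_lx}$ for all $x\in X$. By the Cauchy--Schwarz inequality, Assumption~\ref{ass:coarse} holds with $s=0$ and $L=C(m+1)^3$.
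\end{example}

\begin{example}[Poisson data]
In emission tomography, $\psi$ is a sum of terms $t-b\log(t+b_0)$ with $b\ge0$ and $b_0>0$, and $Ax\ge0$ on $\Dom F$. Extending each term to $t<0$ by its tangent at zero does not change the problem. The extension is convex with a $b/b_0^2$-Lipschitz derivative. After rescaling $A$, it satisfies the condition on $\psi$ in Assumption~\ref{ass:fine}.
\end{example}

\section{Conclusions}

Under Assumptions~\ref{ass:fine} and~\ref{ass:coarse} and the standard costs, \eqref{eq:main} determines the deterministic worst-case operator cost up to constant factors and the additive term $\ell$. A multigrid method only has to pay the price of the finest grid, which can be smaller than the single-grid cost by a power of $h$.

We do not know whether the term $\ell$ is necessary. The lower bound does not cover randomized methods or the smaller class of Remark~\ref{rem:linear}. The upper bound does not cover nonlinear forward operators, such as that of electrical impedance tomography. It concerns our method, not the algorithm of \cite{GV26}, and we have not tested it numerically.

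\end{document}
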